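\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\inte}{int}

\title{Bounded Regret Reveals\\the Shape of Impact Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When utilities are linear and a model chooses between options by a logistic
rule, one vector, the model's \emph{impact}, determines everyone's welfare.
Wojtowicz, Si, Doshi-Velez and Procaccia proved that the attainable impacts
fill the relative interior of a zonotope, and that parameters correspond to
impacts diffeomorphically. Their proof uses Legendre duality, and the shortest
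earlier route we know minimizes a log-partition potential. We prove the whole
theorem without duality, a potential, or an auxiliary optimization problem.
The argument rests on a one-line inequality: an agent who deploys their own
preference vector as the model parameter loses at most one unit of utility
relative to the best decision rule. This inequality bounds the parameter
whenever its impact stays away from the boundary, so the open set of impacts is
also closed in the interior of the zonotope. Beyond elementary calculus and
topology, we use only the local inverse function theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A designer who aligns a model for many people chooses its parameters, but cares
about its consequences. Before asking which consequences are best, the designer
needs to know which are possible: what can a single model deliver, and which
parameter delivers it?

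\citet{wojtowicz2026} answer this question for linear utilities. Their main
theorem says that a logistic model can match, exactly or in the limit, the
welfare effects of \emph{any} randomized rule for answering the deployment
queries. These effects form a zonotope, and each point of its relative interior
comes from exactly one parameter in the span of the queries. Their results on
strategyproofness and welfare constraints build on this description.

The substance of the theorem is that no interior point is missed. Earlier
proofs of such statements usually pass to a second object, such as a convex
potential, its conjugate, or an entropy. We work with the impact map alone, and
use the following observation.
\begin{quote}
\emph{A logistic model is nearly optimal for an agent whose preference equals
its parameter. If its impact could be moved a distance $\varepsilon$ in every
direction, that agent could gain $\varepsilon$ times the norm of the parameter.
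So the parameter can be large only when the impact is near the boundary.}
\end{quote}

\textbf{Contributions:} We give a short, self-contained proof of all five parts
of Theorem~1 of \citet{wojtowicz2026}, under the same hypotheses.
Section~\ref{sec:framework} restates that result (Theorem~\ref{thm:main}) and
makes the observation above precise (Lemma~\ref{lem:regret}).
Appendix~\ref{app:proofs} contains the complete proofs, which need one scalar
inequality and one derivative.

\section{Related Work}
\label{sec:related}

Theorem~\ref{thm:main} belongs to a classical family of results on mean
parameters of exponential families \citep{barndorff1978,wainwright2008} and on
toric moment maps \citep[\S4.2]{fulton1993}. \citet{dowty2014} studies the
corresponding polytope for logistic regression. We compare methods of proof.

\textbf{Convex Duality.} \citet{wojtowicz2026} write the impact map as the
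gradient of a potential and check that the potential is of Legendre type. They
then identify its recession function with the support function of the zonotope,
and apply Theorems~13.3 and~26.5 of \citet{rockafellar1970} on convex
conjugates. \citet{kapranov2011} treats the moment map from the dual side, by
maximizing entropy. None of these objects or results is needed here.

\textbf{Coercive Minimization.} The shortest earlier route we know keeps the
potential and drops the conjugate. One subtracts a linear function from the
potential, proves coercivity by comparison with a support function, and reads
off a preimage from the first-order condition at a minimizer.
\citet[Lemmas~2, 4 and~5]{henrion2025} gives a recent account for moment
bodies, and \citet{wojtowicz2026} use coercivity in their appendix on anonymous
RLHF. We share with Henrion the standard step that a positive definite
derivative gives a diffeomorphism onto an open set. We then reuse that openness
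to obtain surjectivity, which removes the potential, the support function and
the minimization.

\textbf{Global Inversion.} Deducing surjectivity from local invertibility and
properness goes back to Hadamard. The closest work in method is that of
\citet{muller2019}, who treat sums of exponentials using Hadamard's global
inversion theorem and an analysis of limits along rays. Here properness comes
from a single inequality, and connectedness takes the place of the global
theorem.

\textbf{Parameter Bounds.} Both steps of Lemma~\ref{lem:regret} have
precedents. Its scalar inequality is a weak form of a bound on
$|x|-x\tanh(x/\epsilon)$ used in adaptive control \citep{polycarpou1996}.
Testing against an inscribed ball is how \citet{singh2014} bound the parameters
of maximum-entropy distributions, whose existence they get from duality. We use
the bound to prove existence itself.

\section{Preliminaries}
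\label{sec:prelim}

\subsection{Logistic Choice and Welfare}

We adopt the model of \citet{wojtowicz2026}. A query $z$ is a choice between
two options whose feature vectors differ by $\alpha_z\in\R^k$. Queries are
drawn from a deployment distribution $q_{\mathrm{dep}}$ with finite support
$Z$, and $\E$ denotes expectation over $z\sim q_{\mathrm{dep}}$. A model with
parameter $\theta\in\R^k$ picks the first option with probability
$\sigma(\alpha_z^\top\theta)$, where $\sigma(x)=1/(1+e^{-x})$. Note that
$\sigma(-x)=1-\sigma(x)$ and that $v=\sigma'$ is positive.

\begin{definition}[\citealp{wojtowicz2026}]
The \textbf{impact map} is
$\psi(\theta)=\E\big[\big(\sigma(\alpha_z^\top\theta)-\tfrac12\big)\alpha_z\big]$.
We write $\Psi=\psi(\R^k)$ for its image and $\bar\Psi$ for the closure of
$\Psi$.
\end{definition}

An agent with preference vector $\theta_n$ gains $\theta_n^\top\psi(\theta)$ in
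expected utility when the model replaces a fair coin.

\subsection{The Deployment Zonotope}

Let
\[
    S=\operatorname{span}\{\alpha_z:z\in Z\},
    \qquad
    K=\big\{\E[t_z\alpha_z]:t\in[-\tfrac12,\tfrac12]^Z\big\}.
\]
The point $\E[t_z\alpha_z]$ is the impact of the rule that picks the first
option of query $z$ with probability $\tfrac12+t_z$. As a linear image of a
centered cube, the zonotope $K$ is a compact convex polytope with $K=-K$. By
definition, $\Psi\subseteq K\subseteq S$. Projecting $\theta$ orthogonally onto
$S$ changes no $\alpha_z^\top\theta$, so $\Psi=\psi(S)$. \emph{All balls, open
sets and interiors below are taken in $S$.}

We use the inverse function theorem in the following form
\citep[Appendix~C]{lee2013}: if a $C^\infty$ map $S\to S$ is injective and its
derivative is everywhere invertible, then its image is open and its inverse is
$C^\infty$.

\section{Framework: The Geometry of Impacts from Bounded Regret}
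\label{sec:framework}

A general decision rule has one degree of freedom per query, whereas the
logistic model has only $\dim S$. The theorem says that, in terms of impact,
the model gives up only the boundary of $K$.

\begin{theorem}[{\citealp[Theorem~1]{wojtowicz2026}}]
\label{thm:main}
The impact map has the following properties.
\begin{enumerate}
    \item $\bar\Psi=K\subseteq S$ and $\Psi=\inte K=\relint\bar\Psi$. Thus
    $\bar\Psi$ is convex and $\bar\Psi=-\bar\Psi$. Also, $\psi(0)=0$ and
    $\psi(-\theta)=-\psi(\theta)$.
    \item The restriction $\psi:S\to\Psi$ is a $C^\infty$ diffeomorphism, so
    each point of $\Psi$ has exactly one preimage in $S$.
    \item $\|\psi(\theta)\|\le\tfrac12\E\|\alpha_z\|$ for all $\theta\in\R^k$.
    \item For all $\theta\in\R^k$ and $\nu\in\R$,
    $\;\theta^\top\frac{\partial}{\partial\nu}\psi(\nu\theta)
    =\E\big[(\alpha_z^\top\theta)^2\,v(\nu\alpha_z^\top\theta)\big]\ge0$.
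    \item For all $\theta\in\R^k$,
    $\;\lim_{\nu\to\infty}\psi(\nu\theta)
    =\tfrac12\E\big[\sign(\alpha_z^\top\theta)\,\alpha_z\big]$, where
    $\sign 0=0$. If $\alpha_z^\top\theta\ne0$ for every $z\in Z$, this point is
    the only maximizer of $p\mapsto\theta^\top p$ on $\bar\Psi$ and is a vertex
    of $\bar\Psi$.
\end{enumerate}
\end{theorem}

Our proof reads $\theta$ in two ways at once, as a model parameter and as a
preference. Then $\theta^\top(p-\psi(\theta))$ is the agent's \emph{regret}
from deploying their own model instead of a rule with impact $p$.

\begin{lemma}[Bounded regret]
\label{lem:regret}
For all $\theta\in\R^k$ and $p\in K$,
\[
    \theta^\top\big(p-\psi(\theta)\big)\le1.
\]
In particular, if $\theta\in S$ and $K$ contains the closed ball of radius
$\varepsilon>0$ about $\psi(\theta)$, then $\|\theta\|\le1/\varepsilon$.
\end{lemma}

Intuitively, on a query with stakes $|x|$ the model errs with probability
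$1/(1+e^{|x|})$, so its mistakes are either cheap or rare. Hence parameters in
$S$ cannot escape to infinity while their impacts approach an interior point of
$K$, and $\Psi$ is closed in $\inte K$. It is also open, by the inverse
function theorem, so it is all of $\inte K$.

\section{Limitations and Discussion}

\paragraph{Limitations.} The theorem is due to \citet{wojtowicz2026}, and
open-and-closed arguments are classical. Our contribution is the reduction to
Lemma~\ref{lem:regret}. Relative to the original proof, it removes the appeal
to conjugate duality altogether. A coercivity argument tailored to this setting
would also be short, and relative to it the saving is in constructions more
than in lines: we introduce no auxiliary function, at the price of one appeal
to connectedness. Unlike minimization, our argument does not suggest an
algorithm for computing $\psi^{-1}$.

\paragraph{Discussion.} The proof never uses the fact that $\psi$ is a
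gradient, on which both the duality and the coercivity arguments depend. Its
one estimate also has a direct meaning for a designer. An impact at distance
$\varepsilon$ from the boundary needs a parameter of norm at most
$1/\varepsilon$. Moreover, applying Lemma~\ref{lem:regret} to $\nu\bar\theta$
with $\nu>0$ shows that a planner with preference $\bar\theta$ who deploys
$\nu\bar\theta$ loses at most $1/\nu$ in welfare. Neither bound depends on the
dimension, the number of queries, or the margins $|\alpha_z^\top\bar\theta|$.

\appendix

\section{Proofs for Section~\ref{sec:framework}}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
For $x\in\R$ and $|t|\le\tfrac12$,
\[
    x\big(t+\tfrac12-\sigma(x)\big)\le\frac{|x|}{1+e^{|x|}}\le1,
\]
because the left side is largest at $t=\tfrac12\sign x$, where it equals the
middle term. Write $p=\E[t_z\alpha_z]$, put $x=\alpha_z^\top\theta$ and
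$t=t_z$, and average over $z$. This gives the first claim. The second is
trivial for $\theta=0$, and otherwise follows by taking
$p=\psi(\theta)+\varepsilon\theta/\|\theta\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\hspace{0em}
\begin{enumerate}
    \item[1--2.] Since $\sigma-\tfrac12$ is odd, so is $\psi$, and
    $\psi(0)=0$.

    \textit{The image is open.} For $\theta,u\in\R^k$,
    \begin{equation}
        \label{eq:derivative}
        \frac{\partial}{\partial\nu}\,u^\top\psi(\theta+\nu u)
        =\E\big[(\alpha_z^\top u)^2\,
            v\big(\alpha_z^\top(\theta+\nu u)\big)\big].
    \end{equation}
    If $0\ne u\in S$, then some $\alpha_z^\top u$ is nonzero, so
    \eqref{eq:derivative} is positive for every $\nu$. Hence
    $\psi(\theta+u)\ne\psi(\theta)$ and $D\psi(\theta)u\ne0$. That is, the
    $C^\infty$ map $\psi:S\to S$ is injective and has invertible derivative. By
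    the inverse function theorem, $\Psi=\psi(S)$ is open and part~2 holds. In
    particular, $\Psi\subseteq\inte K$.

    \textit{The image is closed in $\inte K$.} Suppose that $\theta_j\in S$ and
    $\psi(\theta_j)\to p\in\inte K$. Choose $\varepsilon>0$ so that $K$
    contains the closed ball of radius $2\varepsilon$ about $p$. For large $j$,
    $K$ contains the closed ball of radius $\varepsilon$ about
    $\psi(\theta_j)$, so $\|\theta_j\|\le1/\varepsilon$ by
    Lemma~\ref{lem:regret}. A subsequence therefore converges to some
    $\theta\in S$, and $p=\psi(\theta)\in\Psi$.

    \textit{The interior is connected and dense.} For $p\in K$ and $0\le s<1$,
    the open set $sp+(1-s)\Psi$ contains $sp$ and lies in $K$ by convexity, so
    $sp\in\inte K$. Thus $\inte K$ is star-shaped about $0$, hence connected,
    and it is dense in $K$. Being nonempty, open and closed in $\inte K$, the
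    set $\Psi$ equals $\inte K$, and so $\bar\Psi=K$. As $K$ has nonempty
    interior in $S$, that interior is its relative interior. This proves
    part~1.

    \item[3.] Apply the triangle inequality and $|\sigma-\tfrac12|\le\tfrac12$.

    \item[4.] This is \eqref{eq:derivative} with base point $0$ and direction
    $\theta$.

    \item[5.] As $\nu\to\infty$, we have
    $\sigma(\nu x)-\tfrac12\to\tfrac12\sign x$ for each $x$. The limit formula
    follows, since $\E$ is a finite sum. Any $p=\E[t_z\alpha_z]\in K=\bar\Psi$
    satisfies
    \[
        \theta^\top p=\E\big[t_z\,\alpha_z^\top\theta\big]
        \le\tfrac12\E\big|\alpha_z^\top\theta\big|.
    \]
    If no $\alpha_z^\top\theta$ vanishes, equality holds exactly when
    $t_z=\tfrac12\sign(\alpha_z^\top\theta)$ for all $z\in Z$. So the limit is
    the only maximizer of a linear function on the polytope $\bar\Psi$, which
    makes it a vertex. \qedhere
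\end{enumerate}
\end{proof}

\end{document}
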